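\documentclass[12pt,a4paper]{article}
\usepackage[utf8]{inputenc}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{natbib}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{corollary}{Corollary}[section]
\newtheorem{definition}{Definition}[section]
\newtheorem{ass}{Assumption}[section]
\newtheorem{remark}{Remark}[section]
\newcommand{\R}{\mathbb{R}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\uk}{\underline{k}}

\begin{document}

\title{The Critical Spillover Radius in the Nonlocal Spatial Ramsey Model with a Nominal Function of Power-Logarithmic Growth}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\section{Introduction}

Most spatial extensions of the Ramsey model take productivity as given (cf. \citealp{brito}, \citealp{bcz,bcf}). \citet{fa} make it endogenous. In their model, productivity grows at a rate $R$ which is the quotient of two Gaussian averages of the nominal value $\phi(k)$ of the capital stock. The numerator, of radius $\mu$, can be read as a spillover, and the denominator, of radius $\varepsilon$, as congestion. They show that the capital accumulation equation on $\R^n$ has a unique solution on every finite time interval. For $n=1$ and under a smallness condition, they also obtain an optimal control. Both results rest on the bound $R\le(\varepsilon/\mu)^n$, which needs $\mu\le\varepsilon$. The version on bounded domains \citep{fb} orders the radii in the same way.

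Spillovers may well reach further than congestion. For $\mu>\varepsilon$, however, $R$ is unbounded, and it enters production through an exponential. We know of no result for this case. We determine how far the two existence theorems extend into it when $\phi$ is Lipschitz continuous and grows like $|k|^\sigma/\log^b|k|$, with $0<\sigma\le1$ and $b\ge0$. The answer is given by the {\em critical spillover radius}
\begin{equation}\label{crit}
\mu^*=\begin{cases}
\infty & \text{if }\sigma=1,\ b\le 1,\\
\varepsilon\sqrt{b/(b-1)} & \text{if }\sigma=1,\ b>1,\\
\varepsilon & \text{if }\sigma<1.
\end{cases}
\end{equation}
For $\mu<\mu^*$, solutions and optimal controls exist in every dimension, without any smallness condition. For $\mu>\mu^*$, we construct economies in which the capital stock becomes infinite within the planning period under every admissible consumption plan, although the production function is bounded. The radius $\mu=\mu^*$ belongs to the existence range if $\sigma<1$ or $b>(n+1)/2$, so the classification is complete for $n=1$. In particular, the restriction $\mu\le\varepsilon$ can be dropped for the nominal function $(k^2+\eta)^{1/2}$ proposed by \citet{fa}, but it cannot be weakened for $(k^2+\eta)^{\sigma/2}$ with any $\sigma<1$.

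In the examples, production is confined to a sequence of very small sites, and the production function vanishes below some level $\uk\ge0$. If $\uk>0$, capital may be positive and consumption zero. If $\uk=0$, which allows production functions that are concave on $[0,\infty)$, we assume compactly supported initial capital and a positive minimum consumption, so that remote locations run into debt. The mechanism is the same in both cases. When $\phi$ is sublinear, concentrated capital has little nominal value, so a small site can produce a great deal before congestion stops it. Diffusion then spreads this output, which raises its nominal value and the spillover to the next site.

Spillovers given by an integral operator also appear in \citet{sxy}, who study rational expectations equilibria. \citet{bpv} use Kaplan's method to prove blow-up for large data under a mixed local-nonlocal diffusion with a local source. Blow-up caused by diffusion is known for parabolic systems \citep{mny}, and blow-up at spatial infinity for semilinear heat equations \citep{gu}. Our existence proof borrows the idea of controlling local averages from \citet{hr} and combines it with truncations in the manner of De Giorgi and Stampacchia.

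\section{The Model}

We fix $n\ge1$, $T,\alpha,\beta,\xi,\varepsilon,\mu>0$, and $\delta\ge0$. Let $g_s(x)=(2\pi s)^{-n/2}e^{-|x|^2/(2s)}$ and $\Gamma_\nu=g_{\nu^2}$. The capital accumulation equation of \citet{fa} is
\begin{equation}\label{eq}
k_t-\mathcal Lk+\delta k=\mathcal P(k)-c\quad\text{on }\R^n\times(0,T),\qquad k(\cdot,0)=k_0,
\end{equation}
where $c$ is consumption, $\mathcal Lk=\alpha\Delta k+\beta(\Gamma_\varepsilon*k-k)$, and
\[
\mathcal P(k)=A_0\,e^{tR}\,p(k),\qquad R=\frac{\Phi_\mu}{\Phi_\varepsilon+\xi},\qquad \Phi_\nu=\Gamma_\nu*\phi(k).
\]
Weak solutions are sought in
\[
W(0,T)=L^2(0,T;H^1)\cap H^1(0,T;H^{-1})\subset C([0,T];L^2),
\]
where all spaces are taken over $\R^n$.

\begin{ass}\label{A}
The production function $p:\R\to\R$ is bounded and Lipschitz continuous with $p(0)=0$. The nominal function $\phi:\R\to[0,\infty)$ is Lipschitz continuous. Moreover, $A_0\in L^2\cap L^\infty$, $k_0\in L^2$, and $c\in L^2(0,T;H^{-1})$.
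\end{ass}

This assumption is in force throughout. \citet{fa} also list concavity of $p$ on $\R$, which together with the other conditions would force $p=0$. Their proofs do not use it, and it is absent from Assumption 3.1 of \citet{fb}. We read their linear growth condition on $\phi$ with $|k|$, so that it follows from Lipschitz continuity.

\begin{definition}
For $0<\sigma\le1$ and $b\ge0$ put
\[
h(s)=\frac{(1+s)^\sigma}{\log^b(E+s)},\qquad s\ge0,\qquad E=e^{1+2b/\sigma}.
\]
We say that $\phi$ is of {\rm type} $(\sigma,b)$ if $C^{-1}h(|k|)\le1+\phi(k)\le Ch(|k|)$ for some $C$ and all $k\in\R$.
\end{definition}

From now on $\phi$ is of type $(\sigma,b)$. Logarithmic differentiation shows that
\begin{equation}\label{h}
\frac{h(s)}{(1+s)^{\sigma/2}}\ \text{ is nondecreasing},\qquad \frac{h(s)}{1+s}\ \text{ is nonincreasing}.
\end{equation}
Hence $h$ is increasing and subadditive, $0<h(0)\le h(s)\le1+s$, and $h(Cs)\le Ch(s)$ for $C\ge1$. For $\mu>\varepsilon$ we put $\theta=1-\varepsilon^2/\mu^2\in(0,1)$, so that
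\begin{equation}\label{quot}
\Gamma_\mu(y)=(\varepsilon/\mu)^n\,e^{\theta|y|^2/(2\varepsilon^2)}\,\Gamma_\varepsilon(y).
\end{equation}
If $\sigma=1$, then $\mu<\mu^*$, $\mu=\mu^*$, and $\mu>\mu^*$ correspond to $b\theta<1$, $b\theta=1$, and $b\theta>1$. We write $X\lesssim Y$ for $X\le CY$, and $B(x,r)$ for a closed ball.

The fundamental solution of $\partial_t-\mathcal L+\delta$ is
\begin{equation}\label{S}
S_t=\sum_{i\ge0}\pi_i\,g_{2\alpha t+i\varepsilon^2},\qquad \pi_i=e^{-(\beta+\delta)t}\frac{(\beta t)^i}{i!}.
\end{equation}
It is positive and radially decreasing, with $\int S_t\le1$ and $\int|y|^2S_t\,dy\lesssim t$. Since $\mathcal L-\alpha\Delta$ is bounded on $L^2$, equation \eqref{eq} without the term $\mathcal P$ has a unique solution $z\in W(0,T)$, which is a bounded linear function of $(k_0,c)$ \citep[p.~513]{dl}. Thus \eqref{eq} is equivalent to
\begin{equation}\label{duh}
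k=z+v,\qquad v(t)=\int_0^tS_{t-s}*\mathcal P(k)(s)\,ds.
\end{equation}

\begin{lemma}\label{local}
Equation \eqref{eq} has a unique maximal solution. Either it belongs to $W(0,T)$, or $\|k(t)\|_{L^2}\to\infty$ as $t\uparrow T^*$ for some $T^*\le T$. The first alternative holds if $R$ stays bounded. Moreover, the solution exists and satisfies $R\le C$ on an interval $[0,T_1]$, where $T_1>0$ and $C$ depend on $(k_0,c)$ only through a bound for $\sup_t\|z(t)\|_{L^2}$.
\end{lemma}

\begin{proof}
By the Cauchy--Schwarz inequality, $k\mapsto\Phi_\nu$ is Lipschitz continuous from $L^2$ to $L^\infty$. As $\xi>0$, the operator $\mathcal P$ is Lipschitz continuous on bounded subsets of $L^2$, uniformly in $t\le T$. Banach's fixed point theorem therefore solves \eqref{duh} uniquely in steps whose length depends only on bounds for the $L^2$ norms of $z$ and of the current value of $v$. If $R$ is bounded, then $|\mathcal P(k)|\lesssim|A_0|$, and $v$ stays bounded in $L^2$.
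\end{proof}

On every compact interval $[0,T']$ of existence, $R$ is bounded and continuous, and $\mathcal P(k)$ is bounded in $L^2\cap L^\infty$. Hence $v$ is bounded and continuous there and lies in $H^1(0,T';L^2)\cap L^2(0,T';H^2)$.

\section{Existence of Solutions up to the Critical Radius}

The first lemma replaces the uniform bound on $R$. It says that productivity can grow fast only at locations which are much poorer than the richest one.

\begin{lemma}\label{poor}
Let $\mu>\varepsilon$ and $\ell\ge2$. Suppose that, at a given time, $\int_{B(y,1)}\phi(k)\le M$ for all $y$. Then $R(x)\ge\ell$ implies
\[
\Phi_\varepsilon(x)+\xi\lesssim M\ell^{-1/\theta}(\log\ell)^{(n-1)/2}.
\]
\end{lemma}

\begin{proof}
Define $r\ge0$ by $e^{\theta r^2/(2\varepsilon^2)}=\ell/2$. By \eqref{quot}, the ball $B(x,r)$ contributes at most $\frac\ell2\Phi_\varepsilon(x)$ to $\Phi_\mu(x)$. Covering the shells of unit width outside this ball by unit balls, we get
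\begin{align*}
\frac\ell2(\Phi_\varepsilon(x)+\xi)&\lesssim M\sum_{i\ge0}(1+r+i)^{n-1}e^{-(r+i)^2/(2\mu^2)}\\
&\lesssim M(1+r)^{n-1}e^{-r^2/(2\mu^2)}.
\end{align*}
The last exponential equals $(\ell/2)^{1-1/\theta}$.
\end{proof}

We fix a compact interval $[0,T']$ of existence. Constants in this section are independent of $T'$ and $\ell$, and they depend on $(k_0,c)$ only through a bound for $\sup_t\|z(t)\|_{L^2}$. Put
\[
M=2+\sup_{x,\ t\le T'}\int_{B(x,1)}\phi(k(y,t))\,dy<\infty,
\]
and, for $\ell\ge2$,
\[
K_\ell(t)=1+\|A_0\|_\infty\|p\|_\infty\,e^{T\ell}\,t,\qquad u_\ell=(|v|-K_\ell(t))_+.
\]
Choose a smooth $\chi$ with $\one_{B(0,1)}\le\chi\le\one_{B(0,2)}$ and set
\[
m_\ell(x,t)=\int\chi(y-x)\,u_\ell(y,t)\,dy.
\]
As $\mathcal L\chi$ is bounded and has Gaussian decay, there is a constant $\Lambda>0$ with
\[
\int|\mathcal L\chi(y-x)|\,u_\ell(y,t)\,dy\le\Lambda\sup_{x'}m_\ell(x',t).
\]
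We measure the capital above the level $K_\ell$ by the finite number
\[
N_\ell=\sup_{x,\ t\le T'}e^{-\Lambda t}m_\ell(x,t).
\]

\begin{lemma}\label{layer}
Let $\mu>\varepsilon$ and $\sigma=1$. Then $N_\ell\le N_{2\ell}+d_\ell$ for all $\ell\ge2$, where
\[
d_\ell=CM\ell^{\,b-1/\theta}(\log\ell)^{(n-1)/2}.
\]
\end{lemma}

\begin{proof}
Kato's inequality $\one_{\{w>0\}}\Delta w\le\Delta w_+$ remains true for $\mathcal L$, by convexity of the positive part. We apply it to $w=\pm v-K_\ell$. Since $\delta\ge0$, and $|\mathcal P(k)|\le K_\ell'$ wherever $R\le\ell$, we obtain
\begin{equation}\label{kato}
\partial_tu_\ell\le\mathcal Lu_\ell+|\mathcal P(k)|\,\one_{\{R>\ell\}}
\end{equation}
in the sense of distributions.

Given $(x,t)$, let $s$ be the last time in $[0,t]$ at which $R(x',s)\ge\ell$ for some $x'\in B(x,2)$. Put $s=0$ if there is no such time. Testing \eqref{kato} with $\chi(\cdot-x)$ on $(s,t)$ gives
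\begin{equation}\label{after}
m_\ell(x,t)\le m_\ell(x,s)+(e^{\Lambda t}-e^{\Lambda s})N_\ell.
\end{equation}
If $s=0$, then $m_\ell(x,s)=0$. Otherwise we use
\begin{align*}
u_\ell-u_{2\ell}\le\min\{|v|,K_{2\ell}\}&\le h(|v|)\log^b(E+K_{2\ell})\\
&\lesssim\ell^b(1+\phi(k)+|z|).
\end{align*}
It follows that $m_\ell(x,s)-m_{2\ell}(x,s)\lesssim\ell^b(\Phi_\varepsilon(x',s)+\xi)$. By Lemma \ref{poor}, this difference is at most $d_\ell$.

In both cases \eqref{after} yields
\[
e^{-\Lambda t}m_\ell(x,t)\le N_\ell-e^{-\Lambda(t-s)}(N_\ell-N_{2\ell}-d_\ell).
\]
If the last bracket were positive, then $e^{-\Lambda(t-s)}\ge e^{-\Lambda T}$ and the supremum over $(x,t)$ would give $N_\ell<N_\ell$.
\end{proof}

The coefficient of $N_{2\ell}$ is exactly one, so the inequality can be summed over all dyadic levels.

\begin{theorem}\label{global}
Let Assumption \ref{A} hold and let $\phi$ be of type $(\sigma,b)$. Suppose that
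\begin{equation}\label{G}
\mu<\mu^*,\quad\text{or}\quad\mu=\mu^*\text{ and }\sigma<1,\quad\text{or}\quad\mu=\mu^*\text{ and }b>\tfrac{n+1}2.
\end{equation}
Then \eqref{eq} has a unique solution $k\in W(0,T)$. Both $\sup R$ and $\|k\|_{W(0,T)}$ are bounded uniformly for $(k_0,c)$ in bounded subsets of $L^2\times L^2(0,T;H^{-1})$.
\end{theorem}

\begin{proof}
By Lemma \ref{local} and the linear theory, it suffices to bound $R$. For $\mu\le\varepsilon$ we have $\Gamma_\mu\le(\varepsilon/\mu)^n\Gamma_\varepsilon$ and hence $R\le(\varepsilon/\mu)^n$, as in Lemma 2.1 of \citet{fa}. So let $\mu>\varepsilon$, which implies $\sigma=1$. Since $R\le\Phi_\mu/\xi\le C_1M$, we have to bound $M$.

For $\ell\ge C_1M$, formula \eqref{duh} gives $|v|\le K_\ell$, so that $N_\ell=0$. Lemma \ref{layer} therefore implies
\begin{equation}\label{sum}
N_\ell\le\sum_{i\ge0:\ 2^i\ell<C_1M}d_{2^i\ell}\qquad\text{for all }\ell\ge2.
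\end{equation}
Conversely, $\phi(k)\lesssim K_\ell(T)+|z|+h(u_\ell)$, and for every $K\ge1$ we have $h(s)\le2+K+s/\log^b(E+K)$. Hence
\begin{equation}\label{close}
M\lesssim e^{T\ell}+K+\frac{N_\ell}{\log^b(E+K)}.
\end{equation}

If $b\theta<1$, then \eqref{sum} gives $N_\ell\lesssim M\ell^{-(1/\theta-b)/2}$. We take $K=1$ and fix $\ell$ so large that the last term in \eqref{close} is absorbed by the left-hand side.

If $b\theta=1$, we take $\ell=2$ and $K=\sqrt M$. The sum \eqref{sum} has $O(\log M)$ terms, each of size $O(M(\log M)^{(n-1)/2})$. Thus
\[
M\lesssim\sqrt M+M(\log M)^{(n+1)/2-b},
\]
which bounds $M$ because $b>(n+1)/2$.
\end{proof}

\begin{remark}\label{nodiff}
If capital is immobile, that is $\alpha=\beta=0$, and $c\in L^2(0,T;L^2)$, then the solution exists in $C([0,T];L^2)$ for every type and every $\mu$. Indeed, $u_\ell$ is then nonincreasing in time wherever $R\le\ell$. With $s>0$ and $x'$ as in the proof of Lemma \ref{layer},
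\[
\int_{B(x,1)}h(u_\ell(t))\le\int_{B(x,1)}h(u_\ell(s))\lesssim\Phi_\varepsilon(x',s)+\xi\lesssim M/\ell,
\]
while for $s=0$ the integral is bounded. So $M\lesssim e^{T\ell}+M/\ell$, which bounds $M$. The blow-up in the next section is therefore caused by the mobility of capital.
\end{remark}

\section{Blow-up of Solutions beyond the Critical Radius}

In this section $\mu>\mu^*$, and the data are restricted as follows.

\begin{ass}\label{B}
a) The function $p$ is nondecreasing. For some $\uk\ge0$, it vanishes on $(-\infty,\uk]$ and is positive on $(\uk,\infty)$.\\
b) The function $k_0\ge0$ is continuous, tends to zero at infinity, and satisfies $\max k_0>\uk$.\\
c) For some $0\le\underline c\le\overline c$, consumption ranges over the set $\mathcal U$ of measurable functions with $\underline c\le(1+|x|)^nc(x,t)\le\overline c$.\\
d) If $\uk=0$, then $\underline c>0$ and $k_0$ has compact support.
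\end{ass}

One example is $p(k)=k_+/(1+k_+)$, with $k_0$ and $\overline c$ as small as we please. We begin with some properties of the kernel \eqref{S}, where we write $\bar S_t=\int_0^tS_s\,ds$.

\begin{lemma}\label{kernel}
There is $\kappa>0$ such that the following hold uniformly for $0<t\le T$.
\begin{itemize}
\item[(i)] $S_t(y)\lesssim e^{-\kappa(|y|-|y'|)}S_t(y')$ if $|y|\ge|y'|$. In particular, $S_t(y)\lesssim te^{-\kappa|y|}$ for $|y|\ge1$.
\item[(ii)] $S_t\gtrsim g_{2\alpha t}$ and $S_t\gtrsim\Gamma_\varepsilon*\bar S_t\gtrsim t\Gamma_\varepsilon$.
\item[(iii)] For fixed $\varepsilon'>\varepsilon$ and small $t$, we have $S_t(y)\lesssim\Gamma_{\varepsilon'}*\bar S_t(y)$ for $|y|\ge1$.
\end{itemize}
\end{lemma}

\begin{proof}
(i) We regard the kernels as functions of $r=|y|\ge1$ and put $N=\lceil r\rceil$. The Gaussians in \eqref{S} with $i\le2N$ have variance at most $Cr$, so their values at $r+1$ are at most $e^{-1/C}$ times their values at $r$. The other terms add up to at most $C\pi_N\sum_{m>N}(\beta T)^m/m!$. The term $i=N$ shows that $S_t(r)\ge\pi_Ne^{-CN}$. Hence $S_t(r+1)\le(e^{-1/C}+o(1))S_t(r)$ as $r\to\infty$, uniformly in $t$. Iteration and radial monotonicity give the first claim. The second follows from $S_t(1)\lesssim t$.

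(ii), (iii) The bound $S_t\gtrsim g_{2\alpha t}$ is clear. Duhamel's formula for the heat equation gives
\[
S_t=e^{-(\beta+\delta)t}g_{2\alpha t}+\beta\int_0^te^{-(\beta+\delta)(t-s)}g_{\varepsilon^2+2\alpha(t-s)}*S_s\,ds.
\]
We have $g_{\varepsilon^2+2\alpha s}\gtrsim\Gamma_\varepsilon$ for $s\le T$, which proves (ii). For small $s$ we also have $g_{\varepsilon^2+2\alpha s}\lesssim\Gamma_{\varepsilon'}$. Finally, for small $t$ and $|y|\ge1$,
\[
g_{2\alpha t}(y)\lesssim t\Gamma_\varepsilon(y)\lesssim\Gamma_{\varepsilon'}*\bar S_t(y).\qedhere
\]
\end{proof}

We now construct $A_0$. After a translation and an enlargement of $\mathcal U$, we may assume $k_0(0)>\uk$. The function $z$ is bounded in $L^2\cap L^\infty$, uniformly for $t\le T$ and $c\in\mathcal U$. There are $\eta_0>0$, $r_0\ge2$, $0<T_0\le T/4$, and a ball $B_0=B(0,w_0)$ with $0<w_0\le1/3$ such that, for all $c\in\mathcal U$,
\begin{equation}\label{z}
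\begin{split}
z&\ge\uk+\eta_0\qquad\text{on }B_0\times[0,T_0],\\
z(y,t)&\le\uk-\eta_0t|y|^{-n}\qquad\text{for }|y|\ge r_0,\ t\le T.
\end{split}
\end{equation}
The first inequality follows from continuity. For $\uk>0$, the second holds because $S_t*k_0\to0$ at infinity, uniformly in $t\le T$. For $\uk=0$, Lemma \ref{kernel} gives $z\le Cte^{-\kappa|y|}-C^{-1}\underline c\,t|y|^{-n}$ for large $|y|$.

By Lemma \ref{kernel}(ii) and scaling, there is $\eta_1\in(0,1]$ such that $S_s*\one_B\ge\eta_1$ on $B$ whenever $B$ is a ball of radius $w$ and $0<s\le\min\{w^2,T\}$. We fix the level
\[
v_*=\Big(\uk+1+\sup_{c\in\mathcal U}\|z\|_\infty\Big)\Big/\eta_1.
\]

Next we choose numbers $\nu>\varepsilon$, $\rho\in(0,1/2)$, and $0<\lambda_0<\lambda_1$, where we abbreviate
\[
\varepsilon'=\frac{\varepsilon}{1-\rho},\qquad\lambda=2\left(\frac{(1-\rho)^4}{\varepsilon^2}-\frac1{\nu^2}\right).
\]
\begin{itemize}
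\item If $\sigma<1$, let $\nu^2=\varepsilon^2+\sigma\mu^2/2$. We take $\rho$ so small that $\lambda>0$, and $\lambda_1<\min\{\sigma\lambda/2,\ \theta\rho^2/(2\varepsilon^2)\}$.
\item If $\sigma=1$, then $b\theta>1$. We take $\nu<\mu$ so close to $\mu$, and $\rho$ so small, that $b\lambda>2/\varepsilon^2$. Then we take $2/(b\varepsilon^2)<\lambda_0<\lambda_1<\lambda$.
\end{itemize}
In both cases $\varepsilon'<\nu$. With the first unit vector $e_1$, define
\begin{gather*}
\ell_j=e^{\lambda_0j^2},\qquad w_j=e^{-\ell_j},\qquad B_j=B(j^2e_1,w_j),\\
\tau_j=e^{-j^{5/2}},\qquad \overline M_j=j\,\tau_j^{-1}e^{2(j+1)^2/\varepsilon^2}.
\end{gather*}
We will show that the site $B_j$ produces at least the amount $\overline M_j$, and that this starts the next site within the time $\tau_j$. Fix $J$ so large that $\sum_{j\ge J}\tau_j<T/2$ and that, for all $j\ge J$, we have $w_j\le1/3$, $2w_j^2\le\tau_j$, $B_j\subset\{|y|\ge r_0\}$, and
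\begin{equation}\label{pass}
\overline M_j\,S_s(y)\ge v_*\qquad\text{for }\tau_j/2\le s\le T,\ |y|\le2j+2.
\end{equation}
This is possible because the left-hand side of \eqref{pass} is $\gtrsim j$ by Lemma \ref{kernel}(ii). The initial productivity is
\begin{equation}\label{A0}
A_0=a_0\one_{B_0}+a\sum_{j\ge J}\one_{B_j}\ \in L^2\cap L^\infty.
\end{equation}
We choose $a_0>0$ in the next lemma and $a\ge1$ at the very end. Unless stated otherwise, constants and the meaning of ``large $j$'' do not depend on $a$ or on $c\in\mathcal U$, and constants do not depend on $j$.

In the next four lemmas, $k=z+v$ denotes a solution in $W(0,T)$ for this $A_0$ and some $c\in\mathcal U$. Then $f=\mathcal P(k)$, extended by zero to $t<0$, is bounded and nonnegative. We have $v=v_0+\sum_{j\ge J}v_j$, where
\[
v_j(t)=\int_0^tS_{t-s}*(f(s)\one_{B_j})\,ds\ge0.
\]
For $j\ge J$, let $t_j$ be the first time at which $\min_{B_j}v=v_*$, with $t_j=\infty$ if there is none. Since $v(t)\ge S_{t-t_j}*v(t_j)$, the choice of $v_*$ gives
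\begin{equation}\label{on}
k\ge\uk+1\quad\text{on }B_j\times[t_j,t_j+w_j^2],\qquad\text{if }t_j+w_j^2\le T.
\end{equation}

\begin{lemma}\label{start}
There are $a_0$ and $t_*>0$, independent of $a$ and $c$, such that $t_J\le T/2$ and such that, for all $j\ge J$, we have $t_j>t_*$ and $f=0$ on $B_j\times[0,t_*]$.
\end{lemma}

\begin{proof}
Since $k\ge z$, \eqref{z} gives $f\ge a_0p(\uk+\eta_0)$ on $B_0\times[0,T_0]$. By Lemma \ref{kernel}(ii), we can fix $a_0$ so large that $v(\cdot,T/2)\ge v_*$ on $B_J$.

By Lemma \ref{local}, the problem with $a=0$ has a solution $z+\tilde v$ with uniformly bounded production on a time interval independent of $c$. Lemma \ref{kernel}(i) gives $\tilde v\lesssim t^2e^{-\kappa|y|}$ for $|y|\ge2$. By \eqref{z}, there is $t_*>0$ such that $z+\tilde v\le\uk$ on $B_j\times[0,t_*]$ for all $j\ge J$. As $p$ vanishes at these values, $z+\tilde v$ solves the problem on $[0,t_*]$ for every $a$, and so it equals $k$. On these sets we thus have $f=0$ and $v\le\uk+\|z\|_\infty<v_*$.
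\end{proof}

The next lemma shows that the sites are started one after the other, each by capital that comes from outside.

\begin{lemma}\label{order}
Let $j$ be large and $t_j\le T$.
\begin{itemize}
\item[(i)] $v(y,t)\lesssim e^{-\kappa(y_1-j^2)}$ for $t\le t_j$ and $y_1\ge j^2+1$. In particular, $t_{j+1}>t_j$.
\item[(ii)] $v-v_j$ exceeds $j^{-3n}$ somewhere in $B_j\times[0,t_j]$.
\item[(iii)] $\int_0^{t_j-w_j^2}\int_{B_j}f\lesssim1$.
\end{itemize}
\end{lemma}

\begin{proof}
For large $i$, \eqref{z} gives $z\le\uk-i^{-3n}$ on $B_i\times[t_*,T]$. Let $\mathcal I$ be a set of such indices and $v_{\mathcal I}=\sum_{i\in\mathcal I}v_i$. We claim that
\begin{equation}\label{sleep}
\begin{split}
&v-v_{\mathcal I}\le i^{-3n}\text{ on }B_i\times[0,t]\text{ for all }i\in\mathcal I\\
&\qquad\Longrightarrow\quad v_{\mathcal I}=0\text{ on }\R^n\times[0,t].
\end{split}
\end{equation}
Indeed, on these balls $f=0$ before $t_*$, and $k\le\uk+v_{\mathcal I}$ between $t_*$ and $t$. So $f\le C'v_{\mathcal I}$ there, with a constant $C'$ that may depend on the solution. Then $\|v_{\mathcal I}(s)\|_\infty\le C'\int_0^s\|v_{\mathcal I}(r)\|_\infty\,dr$, and Gronwall's lemma proves \eqref{sleep}.

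(i) For $x\in B_j$ and $y'\in B_i$ with $i\le j$, we have $|y-y'|-|x-y'|\ge y_1-j^2-1\ge0$. Lemma \ref{kernel}(i) gives
\[
\sum_{i\le j}v_i(y,t)\lesssim e^{-\kappa(y_1-j^2)}\min_{B_j}v(\cdot,t)\le v_*e^{-\kappa(y_1-j^2)}.
\]
On $B_i$ with $i>j$, this sum is therefore at most $Ce^{-\kappa i}\le i^{-3n}<v_*$. By \eqref{sleep}, the sites with $i>j$ contribute nothing up to the time $t_j$.

(ii) Otherwise \eqref{sleep} gives $v_j=0$ up to $t_j$, and then $v(\cdot,t_j)\le j^{-3n}<v_*$ on $B_j$.

(iii) For $w_j^2\le s\le T$ and $|y|\le2w_j$, we have $S_s(y)\gtrsim g_{2\alpha s}(y)\gtrsim1$. So the integral is $\lesssim\min_{B_j}v(\cdot,t_j)=v_*$.
\end{proof}

The main step is to show that capital which arrives quickly causes much more spillover than congestion. We have no quantitative upper bound on the output of the other sites, so the estimate must hold however large this output is. Put $Z_j=1$ if $\sigma<1$, and $Z_j=1/\tau_{j-1}$ if $\sigma=1$.

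\begin{lemma}\label{front}
Let $j$ be large, $t_{j-1}<t_j\le t\le\min\{t_{j-1}+2\tau_{j-1},T\}$, $x\in B_j$, and $V=v-v_j$. Then
\[
\Psi:=\Gamma_\mu*h(V)(x,t)\ \ge\ e^{\lambda_1j^2}\big(\Gamma_\varepsilon*h(V)(x,t)+Z_j\big).
\]
\end{lemma}

\begin{proof}
Write $t'=t_{j-1}$, $\tau=\tau_{j-1}$, and
\[
F=\int_{t'}^tV(s)\,ds,\qquad I=\Gamma_\nu*F(x),\qquad D=B(x,2j-4).
\]
Note that $\tau e^{Cj^2}\to0$ for every $C$. With $\tilde f=f\one_{\R^n\setminus B_j}$ and $s\in[t',t]$, we have
\[
V(s)=S_{s-t'}*V(t')+\int_{t'}^sS_{s-r}*\tilde f(r)\,dr.
\]
The same formula with $\bar S$ in place of $S$ represents $\int_{t'}^sV$. So Lemma \ref{kernel}(ii) gives
\begin{equation}\label{low}
V(t)\gtrsim\Gamma_\varepsilon*F.
\end{equation}
For $y\in D$, the ball $B(y,1)$ lies in the half-space $\{y_1\ge(j-1)^2+1\}$ and meets no site other than $B_j$. We bound $V(t')$ on this ball by Lemma \ref{order}(i) and apply Lemma \ref{kernel}(iii) to all other contributions. This yields
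\begin{equation}\label{up}
V(y,s)\lesssim e^{-\kappa(y_1-(j-1)^2)}+\Gamma_{\varepsilon'}*F(y)\qquad\text{on }D\times[0,t],
\end{equation}
where the times $s\le t'$ are covered directly by Lemma \ref{order}(i). Since $\varepsilon'<\nu$, we have $\Gamma_{\varepsilon'}(y-y')\lesssim e^{C|x-y|^2}\Gamma_\nu(x-y')$ for all $y,y'$. Hence
\begin{equation}\label{rough}
V\le C+e^{Cj^2}I\ \text{ on }D\times[0,t],\qquad F\le2\tau(C+e^{Cj^2}I)\ \text{ on }D.
\end{equation}

Now let $|y-x|\le\rho j$. For $y'\notin D$ we have $|y-y'|\ge(1-\rho)|x-y'|$, and therefore
\[
\Gamma_{\varepsilon'}(y-y')\lesssim e^{-\lambda|x-y'|^2/4}\,\Gamma_\nu(x-y')\le e^{-\lambda(j-2)^2}\,\Gamma_\nu(x-y').
\]
Using this outside $D$ and \eqref{rough} inside $D$, we improve \eqref{up} to
\[
V\lesssim e^{-\kappa j}+e^{-\lambda(j-2)^2}I\qquad\text{on }B(x,\rho j)\times[0,t].
\]
By Lemma \ref{order}(ii), the second term is $\gtrsim j^{-3n}$ and dominates the first. For large $j$ we conclude that
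\begin{equation}\label{fine}
V_0:=e^{-\lambda j^2+5\lambda j}I\ge1,\qquad V(\cdot,t)\le V_0\ \text{ on }B(x,\rho j).
\end{equation}

{\em The case $\sigma<1$.} Let $q=\sigma/2$. For nonnegative functions and exponents in $(0,1)$, Minkowski's integral inequality holds with the direction reversed. Together with \eqref{low}, it gives
\[
\big(\Gamma_\mu*V^q(x,t)\big)^{1/q}\gtrsim\int F(y')\big(\Gamma_\mu*\Gamma_\varepsilon^q(x-y')\big)^{1/q}dy'\gtrsim I,
\]
because $(\Gamma_\mu*\Gamma_\varepsilon^q)^{1/q}$ is a constant multiple of $g_{\varepsilon^2+q\mu^2}=\Gamma_\nu$. By \eqref{h}, we have $h(V)\ge h(V_0)\big((V/(2V_0))^q-1\big)$. Hence
\[
\Psi\ge e^{q\lambda j^2-O(j)}\,h(V_0).
\]
On the other hand, \eqref{fine} and \eqref{quot} give
\[
\Gamma_\varepsilon*h(V)(x,t)+1\lesssim h(V_0)+e^{-\theta\rho^2j^2/(2\varepsilon^2)}\,\Psi.
\]
The claim follows from the choice of $\lambda_1$.

{\em The case $\sigma=1$.} The integral of $(8\tau(t-s))^{-1/2}$ over $s\in[t',t)$ is at most one. So there is $s\in[t',t)$ with
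\[
Q:=\Gamma_\nu*V(x,s)\ge I\,(8\tau(t-s))^{-1/2}.
\]
Then $Q\ge I/(4\tau)$ and, since $I\ge1$, also $(t-s)^{-1}\le Q^2$. The function $Y=g_{2\alpha(t-s)}*V(s)$ satisfies $Y\lesssim V(t)$ and $\Gamma_\nu*Y(x)\gtrsim Q$. From $|x-y'|^2\le2|x-y|^2+2|y-y'|^2$ and $4\alpha(t-s)\le\nu^2$ we get
\[
Y(y)\lesssim(t-s)^{-n/2}e^{|x-y|^2/\nu^2}Q\le Q^{n+1}e^{|x-y|^2/\nu^2}.
\]
Thus $\log(E+Y(y))\lesssim(1+|x-y|^2)\log(E+Q)$. Since $\nu<\mu$, we have $(1+|y|^2)^{-b}\Gamma_\mu(y)\gtrsim\Gamma_\nu(y)$. Consequently,
\[
\Psi\gtrsim\frac{\Gamma_\nu*Y(x)}{\log^b(E+Q)}\gtrsim h(Q)\gtrsim h(I/\tau)\ge e^{\lambda j^2-O(j)}Z_j,
\]
where the last step uses \eqref{fine} and the monotonicity of $h$. Finally, \eqref{rough} and \eqref{quot} give
\[
\Gamma_\varepsilon*h(V)(x,t)\lesssim h(e^{Cj^2}I)+e^{-2\theta(j-2)^2/\varepsilon^2}\,\Psi.
\]
By \eqref{h}, the first term is $\lesssim(\tau e^{Cj^2})^{1/2}h(I/\tau)\lesssim(\tau e^{Cj^2})^{1/2}\Psi$. As $\lambda_1<\lambda<2\theta/\varepsilon^2$, the claim follows.
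\end{proof}

It remains to show that the site's own output does not destroy this advantage too early. Let
\[
M_j=\int_{t_j-w_j^2}^{t_j+w_j^2}\int_{B_j}f\,dx\,dt.
\]

\begin{lemma}\label{burst}
Let $j$ be large, $t_{j-1}\le T$, $t_j\le t_{j-1}+\tau_{j-1}$, and $t_j+w_j^2\le T$. Then $M_j\ge\overline M_j$.
\end{lemma}

\begin{proof}
Suppose that $M_j<\overline M_j$. Let $w=w_j$, $t\in[t_j,t_j+w^2]$, $x\in B_j$, and $G=B(j^2e_1,2\sqrt w)$. For $s\le2w^2$, Chebyshev's inequality gives $\int_{|y|\ge\sqrt w}S_s\lesssim w$. With Lemma \ref{order}(iii), we obtain
\[
\int_{\R^n\setminus G}v_j(t)\lesssim1+\overline M_jw\lesssim1,\qquad\int_Gv_j(t)\lesssim\overline M_j.
\]
Put $K=w^{-1/2}$, so that $|G|\,h(K)\lesssim1$. Outside $G$ we use $h(v_j)\le1+v_j$. Inside $G$ we use $h(v_j)\le h(K)+(1+v_j)h(K)/(1+K)$, which follows from \eqref{h}. This gives
\begin{equation}\label{own}
\Gamma_\varepsilon*h(v_j)(x,t)\lesssim1+\overline M_j\frac{h(K)}{1+K}\lesssim Z_j.
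\end{equation}
For $\sigma<1$, the last step holds because $\overline M_jw^{(1-\sigma)/2}\to0$. For $\sigma=1$, it holds because $h(K)/(1+K)\lesssim\ell_j^{-b}$ and
\[
\tau_{j-1}\overline M_j\ell_j^{-b}=\exp\big((2/\varepsilon^2-b\lambda_0)j^2+O(j^{3/2})\big)\to0.
\]
This is where $b\theta>1$ is needed.

Since $k=z+V+v_j$ with $z$ bounded and $V,v_j\ge0$, we have
\[
h(V)\lesssim1+\phi(k)\lesssim h(V)+h(v_j).
\]
Lemma \ref{order}(i) gives $t_{j-1}<t_j$, so Lemma \ref{front} applies. With \eqref{own}, it shows that $\Phi_\varepsilon+\xi\lesssim e^{-\lambda_1j^2}\Psi$ at $(x,t)$. As $\Psi\ge e^{\lambda_1j^2}$ is large, we also have $\Phi_\mu\gtrsim\Psi$. Hence $R\gtrsim e^{\lambda_1j^2}$ on $B_j\times[t_j,t_j+w^2]$. Now \eqref{on}, $a\ge1$, and $t_j>t_*$ yield
\[
M_j\gtrsim\exp\big(C^{-1}t_*e^{\lambda_1j^2}-(n+2)e^{\lambda_0j^2}\big).
\]
Since $\lambda_1>\lambda_0$ and $\log\overline M_j=O(j^{5/2})$, this contradicts $M_j<\overline M_j$ for large $j$.
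\end{proof}

\begin{theorem}\label{blow}
Let $\phi$ be of type $(\sigma,b)$, let $\mu>\mu^*$, and let $\phi$, $p$, $k_0$, and $\mathcal U$ satisfy Assumptions \ref{A} and \ref{B}. For every $T>0$ there is a nonnegative $A_0\in L^2\cap L^\infty$ such that \eqref{eq} has no solution in $W(0,T)$ for any $c\in\mathcal U$. For each such $c$, the maximal solution satisfies $\|k(t)\|_{L^2}\to\infty$ as $t\uparrow T^*$ for some $T^*\le T$.
\end{theorem}

\begin{proof}
We take $A_0$ from \eqref{A0}, with $a_0$ from Lemma \ref{start}. Let $J'\ge J$ be such that Lemma \ref{burst} holds for $j>J'$. As $J'$ does not depend on $a$, we can now fix $a\ge1$ with
\[
a\,p(\uk+1)\,|B_j|\,w_j^2\ge\overline M_j\qquad\text{for }J\le j\le J'.
\]

Suppose that a solution in $W(0,T)$ exists for some $c\in\mathcal U$. We show by induction that $M_j\ge\overline M_j$ and $t_{j+1}\le t_j+\tau_j$ for all $j\ge J$. Assume this for the indices $J,\dots,j-1$. Then $t_J\le T/2$ implies $t_i+\tau_i<T$ for $J\le i\le j$. We get $M_j\ge\overline M_j$ from \eqref{on} and the choice of $a$ if $j\le J'$, and from Lemma \ref{burst} otherwise. This output is produced at least $\tau_j/2$ before the time $t_j+\tau_j$, and within the distance $2j+2$ of every point of $B_{j+1}$. By \eqref{pass}, $v(\cdot,t_j+\tau_j)\ge v_*$ on $B_{j+1}$, which completes the induction.

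Thus $M_j\to\infty$. But $f$ is bounded, so $M_j\le2\|f\|_\infty|B_j|w_j^2\to0$, a contradiction. The last assertion follows from Lemma \ref{local}.
\end{proof}

\section{The Ramsey Problem - Existence and Nonexistence of an Optimal Control}

The central planner of \citet{fa} minimizes
\begin{align*}
\mathcal J(c,k)={}&-\int_0^T\!\!\int_{\R^n}U(c)\,e^{-\omega t-\gamma|x|^2}dx\,dt\\
&+\frac1{2\rho_1}\|k(T)-k_T\|_{L^2}^2+\frac1{2\rho_2}\|\min\{0,k\}\|^2_{L^2(0,T;L^2)}
\end{align*}
over all pairs $(c,k)\in\mathcal U_{ad}\times W(0,T)$ that satisfy \eqref{eq}. Here $\omega,\gamma,\rho_1,\rho_2>0$, $k_T\in L^2$, the utility $U:\R\to\R$ is concave, and $\mathcal U_{ad}\subset L^2(0,T;L^2)$ is nonempty, bounded, closed, and convex. Negative capital is penalized but not excluded. Their Theorem 4.1 treats $n=1$ and $\mu<\varepsilon$, with H\"older continuous $k_0$ and a smallness condition on $k_0$ and $\mathcal U_{ad}$. The uniform bound in Theorem \ref{global} allows a standard compactness argument without these hypotheses.

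\begin{theorem}\label{opt}
Under the assumptions of Theorem \ref{global}, the planner's problem has an optimal pair.
\end{theorem}

\begin{proof}
Every $c\in\mathcal U_{ad}$ has a state. As $U$ has an affine majorant, $\mathcal J$ is well defined, possibly equal to $+\infty$, and bounded from below. Let $(c_m,k_m)$ be a minimizing sequence. By Theorem \ref{global}, $(k_m)$ is bounded in $W(0,T)$, and $|\mathcal P(k_m)|\le C|A_0|$. Along a subsequence, $c_m\rightharpoonup c\in\mathcal U_{ad}$ and $k_m\rightharpoonup k$ in $W(0,T)$.

By the Aubin--Lions lemma, restriction maps $W(0,T)$ compactly into $L^2(B\times(0,T))$ for every ball $B$. So we may assume that $k_m\to k$ almost everywhere, and that $k_m(t)\to k(t)$ in $L^2_{loc}$ for almost every $t$. Since $\|k_m(t)\|_{L^2}$ is bounded and the Gaussian kernels lie in $L^2$, the averages $\Phi_\mu$ and $\Phi_\varepsilon$ converge pointwise for these $t$. Dominated convergence gives $\mathcal P(k_m)\to\mathcal P(k)$ in $L^2(0,T;L^2)$. Hence $(c,k)$ satisfies \eqref{eq}.

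The last two terms of $\mathcal J$ are convex and continuous on $W(0,T)$. The first is convex, and it is lower semicontinuous by Fatou's lemma, applied to the difference between the affine majorant and $U$. So $\mathcal J$ is weakly lower semicontinuous, and $(c,k)$ is optimal.
\end{proof}

\begin{corollary}
Let $\phi\ge0$ be Lipschitz continuous and of type $(\sigma,b)$. If $\sigma=1$ and $1<b\le(n+1)/2$, which cannot happen for $n=1$, assume $\mu\ne\mu^*$. Then the following are equivalent.
\begin{itemize}
\item[(i)] $\mu\le\mu^*$, with $\mu^*$ given by \eqref{crit}.
\item[(ii)] Equation \eqref{eq} has a solution in $W(0,T)$ for all $p$, $A_0$, $k_0$, and $c$ as in Assumption \ref{A}.
\item[(iii)] The planner's problem has an optimal pair for all such $p$, $A_0$, $k_0$ and all sets $\mathcal U_{ad}$ as above.
\end{itemize}
\end{corollary}

\begin{proof}
Under (i), condition \eqref{G} holds, so Theorems \ref{global} and \ref{opt} give (ii) and (iii). If $\mu>\mu^*$, then Theorem \ref{blow} contradicts (ii). It also contradicts (iii), because $\mathcal U$ is a nonempty, bounded, closed, and convex subset of $L^2(0,T;L^2)$, and for $\mathcal U_{ad}=\mathcal U$ there is no feasible pair.
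\end{proof}

Economically, how far spillovers may reach is decided by the valuation of large capital stocks. If the nominal value is proportional to the stock, congestion keeps growth finite for spillovers of any range. If it is a smaller power of the stock, any excess of the spillover radius over the congestion radius permits infinite output in finite time. Our results leave two cases undecided. One is the single radius $\mu=\mu^*$ for $\sigma=1$ and $1<b\le(n+1)/2$. The other is whether blow-up can occur when $p$ is concave on $[0,\infty)$ and capital also stays nonnegative.

\end{document}
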